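# Minimum-Norm Discrete Networks Can Overfit Catastrophically on Boolean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest programs and smallest deep threshold networks tolerate label noise: when they fit it exactly, their limiting error vanishes with the noise rate. We show that this fails for the depth-two discrete networks of Mingard et al. (2025), which are formulas in disjunctive normal form (DNF). Inputs are uniform on $\{0,1\}^n$ and labels are flipped independently. For every fixed positive noise rate and $\varepsilon>0$, there is a nearly balanced target with at most $n$ literals on which every minimum-norm interpolator has accuracy at most $1/2+\varepsilon$. This holds with high probability at each sample size from $n$ to $\exp(n^c)$, for a constant $c>0$. For a target of quasi-polynomial length, it holds up to $\exp(n^{0.99})$ examples for *every* interpolator with polynomially many neurons per example. The hidden weights may then be real, provided the output is an OR or its negation. Weight decay without interpolation learns both targets. The obstruction is the mean number of active neurons, which we call volume. A related construction shows that DNFs are not strongly closed under exception lists, answering a question of Board and Pitt.

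## 1 Introduction

A common account of generalisation has two steps. Training prefers networks of small norm, and networks of small norm compute simple functions. Mingard et al. (2025) made the second step exact for depth-two discrete fully connected networks (DFCNs). A DFCN is a possibly negated DNF, and its least first-layer norm is the DNF complexity $K(f)$. In their experiments, weight decay helps on targets with small $K(f)$ and approaches an oracle that returns the shortest interpolating DNF. They ask for generalisation bounds on this oracle.

With clean labels, Occam's razor bounds its error by $O(K(f)\log n/m)$ from $m$ examples (Blumer et al., 1987). The harder case is the one in which the network has to memorise. Suppose one label in a thousand is wrong. One expects the oracle to keep the target and store the exceptions separately, as the shortest program does.

We prove that it can lose the target entirely. A wrong label must be removed from every neuron that fires on it, and for some short DNFs every accurate network of subexponential size fires many neurons on average. Repairing the target then costs more than memorising the whole sample.

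### 1.1 Our contribution

The learning results concern uniform inputs and independent label noise of rate $\eta$.

1. **A complexity measure for noisy data.** Up to factors polynomial in $n$ and $1/\eta$, interpolation costs $m$ neurons per unit of volume (Proposition 2.4).

2. **A lower bound for all interpolators.** On an explicit target, no interpolator with $m\cdot\mathrm{poly}(n)$ neurons and an OR or negated OR output beats chance by a constant, for $m\le\exp(n^{0.99})$. We find the sharp exponent of the overparameterisation needed for vanishing error (Theorem 4.1).

3. **Bounds for the oracle.** If half of the variables are irrelevant and $m$ is sufficiently large but at most $\exp(n^{1/5})$, the oracle has expected error $O((1+V)\eta\log(1/\eta))+o(1)$ on a target of volume $V$ (Theorem 4.2). The volume cannot be dropped: the oracle can be arbitrarily close to chance when $K(f)\le n$ (Corollary 4.3). For our explicit target we locate its noise threshold (Theorem 4.4).

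4. **The DNF exception problem.** Deleting at most $M$ inputs from a DNF with $s$ clauses can require $Ms^{1-o(1)}$ clauses, even when $M$ is superpolynomial in $s$ and $s$ is superpolynomial in $n$ (Theorem 4.6). This matches the naive upper bound.

### 1.2 Related work

Mallinar et al. (2022) call overfitting *benign* if it has no limiting cost, *catastrophic* if it reduces a classifier to chance, and *tempered* in between. The closest results to ours are positive. Manoj and Srebro (2023) prove tempered overfitting for the shortest interpolating program. Harel et al. (2024) prove it for minimum-size binary threshold networks of depth at least three. Jacot (2025) and Mușat (2026) relate weight norms of other architectures to circuit size and program length.

Description-length methods can fail for specially constructed hypothesis classes (Grünwald and Langford, 2007). Our class is the standard one, and our input distribution is uniform. Lower bounds covering all interpolators are known for the error of linear regression (Muthukumar et al., 2020) and for the Lipschitz constant (Bubeck and Sellke, 2021).

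Board and Pitt (1992) introduced closure under exception lists to prove a converse to Occam's razor. Mubayi, Turán and Zhao (2006) gave upper and lower bounds for DNFs. We know of no earlier resolution of the strong closure question.

Several ingredients come from earlier work. Our target is a read-once formula of the kind used by Sipser (1983), built from the tribes function of Ben-Or and Linial (1985). Charging a negative example once for each clause that accepts it is the training loss of Dash, Günlük and Wei (2018). To handle real weights we use a theorem of Kane (2014), in the manner of the boundary estimates of O'Donnell, Servedio and Tan (2019). Our memorisation lemma covers points in rounds, as Pippenger (2003) does for random truth tables.

## 2 Preliminaries and intuition

### 2.1 Networks and data

Let $\mu$ be the uniform measure on $\{0,1\}^n$. We identify a Boolean function with the set on which it equals one.

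**Definition 2.1 (Networks).** A *polyhedral network* $F$ computes $H_1\vee\dots\vee H_s$ or its negation, where each neuron $H_j$ is a halfspace with real weights and bias. Its *size* is $s(F)=s$. It is a *DFCN* if every neuron is a clause, that is, a nonempty conjunction of literals. The *length* $L(F)$ of a DFCN is its total number of literals, and $K(f)$ is the least length of a DFCN computing $f$.

This is the DNF form of the networks of Mingard et al., with switched-off neurons omitted. Once unused weights are set to zero, their weight norm is $\|\theta\|_1=L(F)+s(F)$.

The sample $S$ consists of $m$ independent pairs $(x,y)$. The input is uniform, and $y$ is $f(x)$ flipped independently with probability $\eta\in(0,1/2]$. A network *interpolates* if it fits every pair. We write
$$\operatorname{acc}(F)=\mu(F=f),\qquad \operatorname{err}(F)=1-\operatorname{acc}(F).$$
Whenever we construct interpolators we have $m^2=o(2^n)$. The training inputs are then distinct with high probability and occupy a vanishing part of the cube.

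**Definition 2.2 (Oracle).** An *oracle output* is any interpolating DFCN whose length is at most four times the minimum.

This includes every minimiser of $L$ or of $\|\theta\|_1$. With high probability it also includes a sample from the interpolating posterior with strong weight decay (Lemma A.3).

### 2.2 Volume

**Definition 2.3 (Volume).** The volume of a network is
$$\operatorname{vol}(F)=\sum_{j=1}^s\mu(H_j),$$
the expected number of neurons that fire on a uniform input.

A DNF with disjoint clauses has volume at most one. This covers decision trees and the minimal DNFs of parities.

**Proposition 2.4 (Interpolation pays for volume).** *Let $f$ be any target.*

*(a) With probability $1-O(1/n)$, every interpolating polyhedral network satisfies the first inequality below, and every interpolating DFCN satisfies the second:*
$$s(F)\ge\frac{\eta m\operatorname{vol}(F)}{2n^2},\qquad L(F)\ge\frac{\eta m\operatorname{vol}(F)}{3\ln(2n)}.$$

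*(b) Let $m^2=o(2^n)$ and fix a DFCN $\Phi$. With high probability, some interpolating DFCN of size at most $s(\Phi)+m+n^2m\operatorname{vol}(\Phi)$ agrees with $\Phi$ outside the training inputs.*

*Proof.* See Appendix A. ∎

Part (a) holds because noise puts both labels inside every large neuron. It remains to find a short DNF that no network of small volume can approximate.

## 3 Untrained networks

### 3.1 The target

**Definition 3.1.** Let $r,w$ be integers with $r\ge2$ and $2^w\ge r^5$. Put $p=2^{-w}$, and let $t$ be the least integer with $q:=(1-p)^t\le1-2^{-1/r}$. On $n\ge d:=rtw$ variables, define
$$f_{r,w}(x)=\bigwedge_{i=1}^{r}\ \bigvee_{j=1}^{t}\ \bigwedge_{l=1}^{w}x_{ijl}.$$
We call each innermost conjunction a *tribe* and each of the $r$ disjunctions a *block*. A block is *empty* if none of its tribes is satisfied. We also set
$$\nu=tp,\qquad \tau=\frac{r}{2\ln r},\qquad \Lambda=\frac{2^w}{r^3w^7}.$$

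Each block is empty with probability $q$. The choice of $t$ gives
$$\tfrac12\le\mu(f_{r,w})=(1-q)^r\le\tfrac12+p,\qquad \nu=\ln r+O(1).$$
Choosing one tribe from each block gives a DNF with $t^r$ clauses, so $K(f_{r,w})\le rw\,t^r$. As $r\to\infty$, both $\tau$ and $\ln(t^r)$ are $o(\Lambda)$.

### 3.2 Accuracy versus volume

In this subsection, $o(1)$ tends to zero as $r\to\infty$, uniformly in $w$, $n$ and the network.

**Theorem 3.2.** *Fix $a\in(0,1)$. On the target $f_{r,w}$, every polyhedral network of size at most $e^{2\Lambda}$ satisfies*
$$\operatorname{acc}(F)\le\tfrac32-2^{-a}+\operatorname{vol}(F)\,e^{-(a^2-o(1))\tau}+o(1).$$

*Proof.* See Appendix B.1. ∎

The intuition is simplest for clauses. A clause can certify that a block is nonempty by fixing one of its tribes. It cannot noticeably suppress the other tribes, because there are too many. A clause that certifies $ar$ blocks therefore raises the expected number of satisfied tribes by about $ar$. This is far more than the standard deviation $\sqrt{r\nu}$, so only a fraction of roughly $e^{-a^2\tau}$ of its volume falls on typical inputs.

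The scale $\tau$ is exact.

**Proposition 3.3.** *Fix $a,\delta\in(0,1]$, and let $g$ be the conjunction of the first $\lfloor ar\rfloor$ blocks. There is a DNF $\Phi\subseteq g$ with at most $t^r$ clauses such that*
$$\operatorname{vol}(\Phi)\le3e^{a(1+2\delta)\tau},\qquad \mu(g\setminus\Phi)\le e^{-(a\delta^2-o(1))\tau}.$$

*Proof.* See Appendix B.2. ∎

## 4 Trained networks

Limits are now taken as $n\to\infty$. The other parameters may depend on $n$.

### 4.1 All interpolators

**Theorem 4.1.** *Let the target be $f_{r,w}$. Suppose that $\ln(n/\eta)=o(\tau)$ and $m\le e^\Lambda$, and fix $\alpha\in[0,1]$. With high probability, the following hold.*

*(a) Every interpolating polyhedral network of size at most $m\,e^{(\alpha+o(1))\tau}$ has*
$$\operatorname{acc}(F)\le\tfrac32-2^{-\sqrt\alpha}+o(1).$$

*(b) If $\alpha>0$ and $m\ge t^r$, some interpolating DFCN of size at most $m\,e^{\alpha\tau}$ has*
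$$\operatorname{acc}(F)\ge\tfrac32-2^{-\alpha}-o(1).$$

*Proof.* See Appendix C.1. ∎

The bounds agree at both ends. For $t^r\le m\le e^\Lambda$, a constant advantage over chance takes $e^{\Theta(\tau)}$ neurons per example, and vanishing error takes $e^{(1+o(1))\tau}$.

For a concrete case, take $r=\lceil\ln^2n\rceil$ and the largest $w$ with $d\le n$. Then $K(f)\le\exp(O(\ln^3n))$, $\Lambda=n/\mathrm{polylog}(n)$, and $e^\tau$ is superpolynomial. For any $m\le\exp(n^{0.99})$ and any $\eta\ge1/\mathrm{poly}(n)$, every interpolator with $m\cdot\mathrm{poly}(n)$ neurons has accuracy at most $1/2+o(1)$.

The theorem makes no assumption about training. It covers every prior on networks of that size, combined with the 0-1 likelihood. It also covers every interpolator from which no neuron can be deleted, since such a network has at most $m$ neurons.

### 4.2 The minimum-norm oracle

For the oracle, the polynomial factors in Proposition 2.4 can be removed.

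**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $f$ depend on at most $n/2$ variables, and let $n\le m\le\exp(n^{1/5})$.*

*(a) With high probability, every oracle output has volume at most $C/\eta$.*

*(b) Suppose a DFCN on those variables computes $f$ with size $s\ge1$ and volume $V$, and that $m\ge(ns)^{20}$. Then the largest error of an oracle output has expectation at most*
$$C(1+V)\,\eta\ln(1/\eta)+o(1).$$

*Proof.* See Appendix C.2. ∎

Under these hypotheses, overfitting is tempered for targets of bounded volume at small noise rates. Conversely, the oracle can only learn targets that have approximations of volume $O(1/\eta)$.

**Corollary 4.3 (Catastrophic overfitting).** *Fix $\eta\in(0,1/2)$ and $\varepsilon>0$. There are $c>0$ and, for all large $n$, a target with $K(f)\le n$ and $\mu(f)=1/2+o(1)$ such that the following holds. For each $m$ with $n\le m\le\exp(n^c)$, with high probability every oracle output has accuracy at most $1/2+\varepsilon$.*

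**Theorem 4.4 (Noise threshold).** *Let the target be $f_{r,w}$, with $\ln n=o(\tau)$ and $t^{2r}\le m\le e^\Lambda$. Let $\eta=e^{-\alpha\tau}$ for a fixed $\alpha>0$. With high probability, every oracle output has accuracy $1-o(1)$ if $\alpha>1$, and accuracy at most $\frac32-2^{-\sqrt\alpha}+o(1)$ if $\alpha<1$.*

*Proofs.* See Appendix C.3. ∎

### 4.3 Weight decay without interpolation

The failure comes from insisting on an exact fit. Let $R_S(F)$ denote the training error. The following bound is standard.

**Proposition 4.5.** *Let $\eta<1/2$ and $\gamma=\sqrt{\ln(4n)/m}$. With probability $1-O(1/n)$, every DFCN minimising $R_S(F)+\gamma L(F)$ satisfies*
$$\operatorname{err}(F)\le\frac{2\gamma\,(K(f)+2)}{1-2\eta}.$$

*Proof.* See Appendix C.4. ∎

On the target of Corollary 4.3, this learner has vanishing error once $m\ge n^3$. The oracle uses the same networks and the same complexity measure, and still fails at $m=\exp(n^c)$.

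### 4.4 The special case of exact exceptions

Take a DNF with $s$ clauses and a set $E$ of its satisfying inputs. We want a DNF that is false on $E$ and unchanged elsewhere. Strong closure under exception lists would require one whose size is at most
$$p_1(n,s,\log|E|)+p_2(n,\log s,\log|E|)\,|E|\tag{1}$$
for fixed polynomials $p_1,p_2$ (Board and Pitt, 1992; Mubayi et al., 2006).

**Theorem 4.6.** *Let $t\to\infty$, and put $n=2t^2$, $s=t^t$ and $M=\lceil s^{\ln t}\rceil$. There are a DNF on $n$ variables with $s$ clauses and a set $E$ of at most $M$ of its satisfying inputs such that every DNF that is false on $E$ and unchanged elsewhere has at least $Ms^{1-o(1)}$ clauses.*

*Proof.* See Appendix D. ∎

Here (1) is at most $M\cdot\mathrm{poly}(n)$, so DNFs are not strongly closed under exception lists. Repairing each clause separately uses at most $nsM=Ms^{1+o(1)}$ clauses, so the theorem is tight.

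## 5 Discussion

With clean labels, the weight norm of a DFCN measures the length of a formula. With noisy labels and an exact fit, it also charges for each activation, at a price proportional to the sample size. More data does not amortise this charge. Small $K(f)$ is therefore not enough for the oracle to generalise. Parities cannot reveal the effect, because their minimal DNFs have disjoint clauses.

The obstruction belongs to the output gate. If output weights may have arbitrary signs and sizes, one extra neuron can overrule the network on each wrong label. An OR allows no such correction, even with real hidden weights.

**Limitations.** The results are asymptotic and say nothing quantitative at $n=7$, the size of the training experiments of Mingard et al. They do not address training time. At full width, they cover the interpolating posterior only under strong weight decay. Theorem 4.2 assumes irrelevant variables, and its two parts do not form an equivalence: one concerns approximations and the other exact representations.

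**Future directions.** The curves in Theorem 4.1 differ for $0<\alpha<1$, and the true curve is unknown. The factor $e^\tau$ is superpolynomial in $n$ but is only $m^{o(1)}$ when $m\ge t^r$. It would be interesting to know whether uniform inputs can force accurate interpolators to have $m^{1+\Omega(1)}$ neurons.

## References

- Ben-Or, M. and Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Occam's razor. *Information Processing Letters*, 1987.
- Board, R. and Pitt, L. On the necessity of Occam algorithms. *Theoretical Computer Science*, 1992.
- Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- Dash, S., Günlük, O. and Wei, D. Boolean decision rules via column generation. *NeurIPS*, 2018.
- Grünwald, P. and Langford, J. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.
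- Harel, I., Hoza, W., Vardi, G., Evron, I., Srebro, N. and Soudry, D. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- Jacot, A. Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888, 2025.
- Kane, D. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- Mallinar, N., Simon, J., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *NeurIPS*, 2022.
- Manoj, N. and Srebro, N. Shortest program interpolation learning. *COLT*, 2023.
- Mingard, C., Seier, L., Göring, N., Badelita, A.-V., London, C. and Louis, A. Characterising the inductive biases of neural networks on Boolean data. arXiv:2505.24060, 2025.
- Mubayi, D., Turán, G. and Zhao, Y. The DNF exception problem. *Theoretical Computer Science*, 2006.
- Muroga, S. *Threshold Logic and Its Applications*. Wiley, 1971.
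- Mușat, T. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878, 2026.
- Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 2020.
- O'Donnell, R., Servedio, R. and Tan, L.-Y. Fooling polytopes. *STOC*, 2019.
- Pippenger, N. The shortest disjunctive normal form of a random Boolean function. *Random Structures & Algorithms*, 2003.
- Sipser, M. Borel sets and circuit complexity. *STOC*, 1983.

## Appendix A. Utility lemmas

Let $R(F)=\Pr(F(x)\ne y)$ for a fresh noisy example. Then
$$R(F)=\eta+(1-2\eta)\operatorname{err}(F)\ge\operatorname{err}(F)/2.$$
Call a set *pure* if one of the two labels does not occur among the training examples in it. Every neuron of an interpolating network is pure.

**Lemma A.1 (Counting).** *With probability $1-O(1/n)$, all of the following hold.*

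1. *Every pure halfspace has measure at most $2n^2/(\eta m)$.*
2. *Every pure clause with $j$ literals has measure at most $3j\ln(2n)/(\eta m)$.*
3. *Every interpolating DFCN has $R(F)\le3(L(F)+1)\ln(4n)/m$.*
4. *Every DFCN has $|R_S(F)-R(F)|\le\sqrt{2(L(F)+1)\ln(4n)/m}$.*

*Proof.* A fixed set $H$ is pure with probability at most $2e^{-\eta m\mu(H)}$. For $n\ge2$ there are at most $2^{n^2}$ halfspaces on the cube (Muroga, 1971), and at most $(2n)^j$ clauses with $j$ literals. Union bounds give items 1 and 2.

There are at most $2(4n)^L$ DFCNs of length $L$: list the literals, mark the ends of clauses, and choose the negation. A fixed network interpolates with probability at most $e^{-mR(F)}$. A union bound gives item 3, and the same count with Hoeffding's inequality gives item 4. ∎

**Lemma A.2 (Repair).** *Suppose the training inputs are distinct. Let $\Phi$ be a DNF, and let $\operatorname{act}(x)$ count its clauses that accept $x$. Some interpolating DNF agrees with $\Phi$ outside the training inputs and has size at most*
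$$s(\Phi)+n\sum_{(x,0)\in S}\operatorname{act}(x)+\#\{(x,1)\in S:\Phi(x)=0\}.$$

*Proof.* A subcube with $h\ge1$ points removed is a union of at most $nh$ subcubes. To see this, order its free coordinates. For each removed point and each position, form the subcube that agrees with the point before that position and disagrees at it. Keep those containing no removed point. Each surviving point is covered, using the removed point with which it shares the longest prefix.

Remove the negative examples from each clause in this way, and add one clause for each missed positive example. ∎

**Proof of Proposition 2.4.** For (a), sum items 1 and 2 of Lemma A.1 over the neurons. For (b), Markov's inequality bounds the sum in Lemma A.2 by $nm\operatorname{vol}(\Phi)$ with probability at least $1-1/n$. If $\Phi$ is negated, exchange the labels first. ∎

**Lemma A.3 (Strong weight decay).** *Suppose the training inputs are distinct. Consider DFCNs of width $W\ge m$, which have $P=(n+1)W$ weights in $\{-1,0,1\}$. Let $\lambda\ge2\ln(4P)$. A sample from the distribution proportional to $\mathbf 1[\theta\text{ interpolates}]\,e^{-\lambda\|\theta\|_1}$ is an oracle output with probability at least $1-1/(2P)$.*

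*Proof.* Let $N_*$ be the least interpolating norm. A shortest interpolator has at most $m$ clauses, so $N_*$ is at most twice the least interpolating length. At most $2(2P)^N$ parameter settings have norm $N$. The probability of a norm above $2N_*$ is therefore at most
$$\sum_{N>2N_*}2(2P)^Ne^{-\lambda(N-N_*)}\le2e^{-\lambda/2}\sum_{N\ge1}\bigl(2Pe^{-\lambda/2}\bigr)^N\le\frac1{2P}.\qquad∎$$

For the next lemma, put $\mathcal H(a,b)=a\ln(1+b/a)+b\ln(1+a/b)$, with value zero if $ab=0$. This function is concave, nondecreasing in each argument, and at most $a+b$.

**Lemma A.4 (Memorisation).** *Let $n$ be large and $n\le m\le\exp(n^{1/5})$. Let $A$ and $B$ consist of $a$ and $b$ independent uniform points of $\{0,1\}^{\lfloor n/2\rfloor}$, where $a+b\le m$. With probability $1-O(1/m)$, some DNF accepts $A$, rejects $B$, and has at most*
$$O\!\left(\frac{\mathcal H(a,b)}{\ln m\,\ln n}\right)+m^{0.9}$$
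*clauses, each with at most $\lceil3\log_2m\rceil$ literals.*

*Proof.* With probability at least $1-1/m$, the points have distinct prefixes of length $\lceil3\log_2m\rceil$. If $b\le m^{0.8}$, cover the complement of the prefixes of $B$ as in Lemma A.2. This takes at most $m^{0.9}$ clauses.

Assume $b>m^{0.8}$. We cover $A$ in rounds until at most $m^{0.8}$ points remain, and then cover those by their prefixes. Each round uses a fresh group of $\lfloor\sqrt n\rfloor$ coordinates. Within a round, $A$ denotes the uncovered points and $a>m^{0.8}$ their number.

*Candidate clauses.* Put $\ell=(\ln m\ln n)/1000$, so that $\ln m\le\ell\le m^{0.02}$ for large $n$. Choose $\pi=2^{-j}$ with $\ell/2<b\pi\le\ell$. Then $0.78\log_2m\le j\le\log_2m$.

Among the $j$-subsets of the fresh group, the fraction meeting a given one in more than $j/10$ coordinates is at most
$$2^j\bigl(j/\lfloor\sqrt n\rfloor\bigr)^{j/10}\le n^{-j/50}.$$
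Greedy selection gives a family $\mathcal D$ of at least $n^{j/50}\ge e^{20\ell}$ such subsets, with pairwise intersections of size at most $j/10$. A *candidate* is a clause whose set of variables belongs to $\mathcal D$. Each has measure $\pi$. Two candidates on different sets intersect in measure at most $\pi^{1.9}$.

*A second moment.* Set $k=\lfloor\ell/\ln(2+2b/a)\rfloor$ if $a\le b$, and $k=1$ otherwise. In both cases $1\le k\le\ell$. A pair $(T,I)$ is *good* if $T$ is a candidate avoiding $B$ and $I$ consists of $k$ members of $A$ lying in $T$. For $x\in A$, let $Z_x$ count the good pairs with $x\in I$.

Condition on $x$. Exactly one candidate on each set in $\mathcal D$ contains $x$, so
$$\mathbb EZ_x=\zeta:=|\mathcal D|\binom{a-1}{k-1}\pi^{k-1}(1-\pi)^b.$$
For independent uniform $(k-1)$-subsets $J,J'$ of an $(a-1)$-set and any $u\ge1$, expansion over the subsets of $J$ gives $\mathbb E\,u^{|J\cap J'|}\le(1+uk/a)^{k-1}$. We use $u=\pi^{-0.1}$ for pairs with different clauses and $u=1/\pi$ for pairs with the same clause. This yields
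$$\frac{\mathbb EZ_x^2}{\zeta^2}\le e^{2b\pi^{1.9}}\Bigl(1+\frac{k}{a\pi^{0.1}}\Bigr)^{k-1}+\frac{(1-\pi)^{-b}}{|\mathcal D|}\Bigl(1+\frac{k}{a\pi}\Bigr)^{k-1}.$$
The first term is $1+o(1)$, because $1/m\le\pi\le m^{-0.78}$, $k\le m^{0.02}$ and $a>m^{0.8}$. In the second, $k/(a\pi)\le2b/a$, so the choice of $k$ bounds the term by $e^{2\ell-20\ell+\ell}$. Chebyshev's inequality gives $Z_x\ge\zeta/2$ with probability $1-o(1)$.

*Selecting clauses.* If $a\le b$, select each good pair independently with probability $\min(1,10/\zeta)$ and keep its clause. The expected number of good pairs is $a\zeta/k$. If $a>b$, select each candidate avoiding $B$ with that probability. The expected number of these candidates is $\zeta/\pi$.

In either case, a point with $Z_x\ge\zeta/2$ is covered with probability at least $1-e^{-5}$. The expected number of selected clauses is $O(\varphi(a)/\ell)$, where
$$\varphi(a)=\min(a,b)\,\ln\Bigl(2+\frac{2b}{\min(a,b)}\Bigr).$$
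By Markov's inequality, with probability at least $1/2$ the round covers half of $A$ using $O(\varphi(a)/\ell)$ clauses. Otherwise we discard its clauses.

At least $\sqrt n/3$ rounds are available, and $\log_2m$ successes suffice. The process therefore fails with probability $e^{-\Omega(\sqrt n)}\le1/m$. Finally, $\varphi$ is nondecreasing and $\sum_{i\ge0}\varphi(2^{-i}a)=O(\mathcal H(a,b))$ for the initial value of $a$. ∎

## Appendix B. Results relating accuracy to volume

### B.1 Proof of Theorem 3.2

The *average sensitivity* of a Boolean function is the expected number of coordinates whose flip changes its value at a uniform input. We use the following result.

**Theorem (Kane, 2014).** *An intersection of $s\ge1$ halfspaces in $\{0,1\}^d$ has average sensitivity $O(\sqrt{d\ln(2s)})$.*

By complementation, the same bound holds for unions.

Write $f=f_{r,w}$. The claimed inequality is linear in accuracy and volume. We may therefore fix the irrelevant variables and average afterwards, so assume $n=d$. The case of no neurons is immediate. Let $U=H_1\cup\dots\cup H_s$, where $H_j=\{x:\langle c_j,x\rangle\ge b_j\}$, so that $F$ is $U$ or its complement. Put
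$$k=\lfloor2^w/w^{1/4}\rfloor,\qquad D=\lceil2r\nu\rceil\,w.$$
For large $r$ we have $\nu\le w$. Hence $D=O(rw^2)$ and $d\le rw^22^w$. Also $kp=o(1)$.

**Step 1: most of $U$ lies deep inside a neuron.** Let $B_j$ consist of the $k$ coordinates on which $c_j$ is largest in absolute value. Let $\gamma_j$ be the largest absolute weight outside $B_j$. Define
$$H_j^{(u)}=\{x:\langle c_j,x\rangle\ge b_j+u\gamma_j\},\qquad U^{(u)}=\bigcup_jH_j^{(u)},$$
and write $G_j=H_j^{(D)}$ and $G=U^{(D)}$. These sets have the following property.

> $(\ast)$ If $x\in G_j$ and $x'$ differs from $x$ in at most $D$ coordinates, none in $B_j$, then $x'\in H_j$.

Call $i\in B_j$ *improvable* at $x$ if $x_i=0$ and $c_{j,i}\ge0$, or if $x_i=1$ and $c_{j,i}<0$. Flipping it increases $\langle c_j,x\rangle$ by at least $\gamma_j$. By Hoeffding's inequality, every $B_j$ has at least $k/4$ improvable coordinates, except on a set of measure at most $se^{-k/8}=o(1)$.

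Outside that set, each point of $U^{(u)}\setminus U^{(u+1)}$ has at least $k/4$ neighbours in $U^{(u+1)}$. Apply Kane's theorem to $U^{(u+1)}$ and sum over $0\le u<D$. Since $\ln s\le2\Lambda$, we obtain
$$\mu(U\setminus G)\le o(1)+O\!\left(\frac{D\sqrt{d\ln(2s)}}{k}\right)=o(1)+O(w^{-1/4})=o(1).\tag{2}$$

**Step 2: a neuron rarely sees many satisfied tribes.** Say that neuron $j$ *sees* a tribe if the tribe meets $B_j$. Let $N(x)$ count all satisfied tribes, and let $N_j(x)$ count those that $j$ does not see. Both are binomial. The mean of $N$ is $r\nu$, and that of $N_j$ lies in $[r\nu-1,r\nu]$.

We claim that
$$\mu(G_j\mid N_j=i)\le2\mu(H_j)\qquad(0\le i\le2r\nu).\tag{3}$$
Sample the seen tribes uniformly. Give each unseen tribe an independent uniform pattern other than all ones, and order the unseen tribes at random. Overwriting the first $i$ of them with ones produces a sample from $\mu(\cdot\mid N_j=i)$.

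For $i,i'\le2r\nu$, the two resulting points differ in at most $D$ coordinates, none in $B_j$. By $(\ast)$,
$$\mu(G_j\mid N_j=i)\le\mu(H_j\mid N_j=i').$$
Average over $i'$ and use Markov's bound $\mu(N_j\le2r\nu)\ge1/2$. This proves (3).

Call $x$ *bad* if $N(x)>r\nu+r^{2/3}$, or if some neuron $j$ with $x\in G_j$ sees more than $ar$ satisfied tribes. The first event has measure $o(1)$ by Chebyshev's inequality. If only the second occurs, then $N_j\le r\nu+r^{2/3}-ar$ for that neuron. The binomial lower tail gives
$$\mu\bigl(N_j\le r\nu+r^{2/3}-ar\bigr)\le\exp\!\left(-\frac{(ar-r^{2/3}-1)^2}{2r\nu}\right)=e^{-(a^2-o(1))\tau}.$$
Combining this with (3) and summing over $j$,
$$\mu(\text{bad})\le o(1)+2\operatorname{vol}(F)\,e^{-(a^2-o(1))\tau}.\tag{4}$$

**Step 3: filling the empty blocks.** Let $X$ be uniform and let $Z$ be its set of empty blocks. Each block belongs to $Z$ independently with probability $q$. Independently in each empty block, select each tribe with probability $p$, conditioned on selecting at least one. Overwrite the selected tribes with ones, and call the result $X^+$.

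Given $Z$, the blocks of $X^+$ are independent, and each is uniform conditioned on being nonempty. Thus $X^+$ has law $\mu(\cdot\mid f=1)$ and is independent of $Z$. Its density with respect to $\mu$ is at most two. Put $h=\Pr(X^+\in U)$. Then
$$\mu(U=f)=2\mu(U\cap f)+1-\mu(f)-\mu(U)=\tfrac12+h-\mu(U)+o(1).\tag{5}$$

*The case $F=U$.* Condition on $X^+=x$, where $x\in G$ is not bad, and fix $j$ with $x\in G_j$. At most $ar$ blocks contain a satisfied tribe seen by $j$. The set $Z$ avoids them with probability at least $(1-q)^{ar}\ge2^{-a}$.

In that event, $X$ differs from $x$ only inside satisfied tribes of $x$ that $j$ does not see. These contain at most $wN(x)\le D$ coordinates, so $X\in H_j$ by $(\ast)$. Using (2),
$$\mu(U)\ge2^{-a}h-2\mu(\text{bad})-o(1).$$
Substitute this and (4) into (5), and use $h\le1$. This gives the theorem, with constant factors absorbed into $e^{o(\tau)}$.

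*The case $F=\neg U$.* Condition on $X\in G$ and fix $j$ with $X\in G_j$. Each tribe is overwritten with probability at most $p/(1-q)\le2p$. A tribe seen by $j$ is therefore overwritten with probability at most $2kp=o(1)$.

Unconditionally, the number of overwritten tribes is at most $N(X^+)$, which is at most $2r\nu$ with probability $1-o(1)$. By $(\ast)$ and (2), $h\ge\mu(U)-o(1)$. Equation (5) now gives $\operatorname{acc}(F)=1-\mu(U=f)\le1/2+o(1)$. ∎

### B.2 Proof of Proposition 3.3

Let $r'=\lfloor ar\rfloor$ and $V=e^{a(1+2\delta)\tau}$. The function $g$ has $t^{r'}$ clauses, one for each choice of a tribe from each of its blocks. Their total volume is $\nu^{r'}$. Keep each independently with probability $V/\nu^{r'}$, which is at most one for large $r$. The resulting DNF $\Phi$ has expected volume $V$.

Let $Y_i$ be the number of satisfied tribes in block $i$, divided by $\nu$. An input accepted by $g$ satisfies $\nu^{r'}\prod_iY_i$ of the original clauses. It is missed with probability at most $\exp(-V\prod_iY_i)$. Since $e^{-z}\le z^{-\delta}$ for $z>0$, independence of the blocks gives
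$$\mathbb E\,\mu(g\setminus\Phi)\le V^{-\delta}\Bigl(\mathbb E\bigl[Y_1^{-\delta};\,Y_1>0\bigr]\Bigr)^{r'}.\tag{6}$$

For $y\ge1/2$, Taylor's theorem gives
$$y^{-\delta}\le1-\delta(y-1)+\tfrac12\delta(1+\delta)(y-1)^2+C|y-1|^3,$$
where $C$ is absolute. The right side is nonnegative for $y<1/2$. On the event $0<Y_1<1/2$, which has probability at most $e^{-\nu/8}$, we have $Y_1^{-\delta}\le\nu$. Moreover, $\mathbb EY_1=1$, $\operatorname{Var}Y_1\le1/\nu$ and $\mathbb E|Y_1-1|^3=O(\nu^{-3/2})$. Hence
$$\mathbb E\bigl[Y_1^{-\delta};\,Y_1>0\bigr]\le1+\frac{\delta(1+\delta)+o(1)}{2\nu}.$$

The right side of (6) is therefore at most $e^{-(a\delta^2-o(1))\tau}$. By Markov's inequality, some outcome has both its volume and its missed measure within three times their expectations. ∎

## Appendix C. Trained networks

### C.1 Proof of Theorem 4.1

The hypotheses imply $r\to\infty$.

(a) The claim is trivial for $\alpha=1$, so let $\alpha<1$. The size of $F$ is at most $e^{2\Lambda}$. Proposition 2.4(a) gives
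$$\operatorname{vol}(F)\le\frac{2n^2s(F)}{\eta m}\le e^{(\alpha+o(1))\tau}.$$
Apply Theorem 3.2 with any fixed $a\in(\sqrt\alpha,1)$, and then let $a$ decrease to $\sqrt\alpha$.

(b) Fix $0<a<\alpha$ and $\delta\in(0,1]$ with $a(1+2\delta)<\alpha$. Take $g$ and $\Phi$ from Proposition 3.3. Since $f_{r,w}\subseteq g$ and $\mu(g)=2^{-a}+o(1)$,
$$\operatorname{acc}(\Phi)=\tfrac32-2^{-a}+o(1).$$
We have $m^2\le e^{2\Lambda}=o(2^n)$. Proposition 2.4(b) gives an interpolator with the same accuracy up to $m2^{-n}$. Its size is at most
$$2m+3n^2m\,e^{a(1+2\delta)\tau}\le m\,e^{\alpha\tau}.$$
Now let $a$ increase to $\alpha$. ∎

### C.2 Proof of Theorem 4.2

Condition on the labels and on the relevant coordinates of the sample. Each example still has $\lfloor n/2\rfloor$ independent uniform coordinates, to which we apply Lemma A.4.

(a) Let $A$ and $B$ be the positive and negative examples. The lemma gives an interpolator of length $O(m/\ln n)$. Every oracle output therefore has length $O(m/\ln n)$, and Proposition 2.4(a) bounds its volume by $O(1/\eta)$.

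(b) After exchanging labels if necessary, write $f=T_1\vee\dots\vee T_s$. Apply the lemma to the positive and negative examples inside $T_i$, obtaining a DNF $\Psi_i$. Apply it also to the positive examples outside $f$ and to all negative examples, obtaining $\Psi_0$. All applications succeed with probability $1-O(s/m)$. Then
$$\Psi_0\vee\bigvee_{i=1}^s(T_i\wedge\Psi_i)$$
interpolates. It becomes a DNF when $T_i$ is distributed over $\Psi_i$.

The expected numbers of positive and negative examples in $T_i$ are $(1-\eta)m\mu(T_i)$ and $\eta m\mu(T_i)$. By concavity, the expected value of $\mathcal H$ for this application is $O(m\mu(T_i)\,\eta\ln(1/\eta))$. For $\Psi_0$, it is at most $\mathcal H(\eta m,m)=O(m\eta\ln(1/\eta))$.

If $T_i$ has at most $\log_2m$ literals, its new clauses have $O(\ln m)$ literals. Otherwise $m\mu(T_i)\le1$, and the $\mathcal H$ term contributes $O(n)$ literals in expectation. The additive terms of the lemma contribute $O(nsm^{0.9})=O(m^{0.95})$ literals. The expected length, restricted to the event that all applications succeed, is thus
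$$O\!\left(\frac{(1+V)\,m\,\eta\ln(1/\eta)}{\ln n}+m^{0.95}\right).$$
Oracle outputs are at most four times as long. Item 3 of Lemma A.1 and $\operatorname{err}\le2R$ finish the proof. On the exceptional events we count the error as one, which adds $o(1)$. ∎

### C.3 Proofs of Corollary 4.3 and Theorem 4.4

**Corollary 4.3.** Assume $\varepsilon<1$, and take $a=\varepsilon$ in Theorem 3.2. We have $\frac32-2^{-\varepsilon}\le\frac12+\varepsilon\ln2$. Since that theorem is uniform in $w$, we can fix $r$ so large that every network of size at most $e^{2\Lambda}$ and volume at most $C/\eta$ has accuracy at most $\frac12+\varepsilon$.

Set $w=\lfloor(\log_2n)/(2r)\rfloor$ and $c=1/(3r)$. For large $n$,
$$d\le n/2,\qquad K(f_{r,w})\le rw\,t^r=O_r(\sqrt n\log n)\le n,\qquad \Lambda\ge n^c.$$
Also $\mu(f_{r,w})=1/2+O(2^{-w})$. An oracle output has size at most $4nm\le e^{2\Lambda}$. Theorem 4.2(a) bounds its volume by $C/\eta$. ∎

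**Theorem 4.4.** An oracle output has size at most $4nm\le e^{2\Lambda}$. By Proposition 2.4(a), its volume is at most $8n^3/\eta=e^{(\alpha+o(1))\tau}$. For $\alpha<1$, Theorem 3.2 gives the claim as in Appendix C.1.

For $\alpha>1$, apply Proposition 3.3 with $a=1$ and $1+2\delta<\alpha$. Since $\Phi\subseteq f_{r,w}$, a negative example in $\Phi$ must have a flipped label. The size bound in Lemma A.2 therefore has expectation at most
$$t^r+n\eta m\operatorname{vol}(\Phi)+m\bigl(\eta+\mu(f_{r,w}\setminus\Phi)\bigr)\le m\,e^{-\Omega(\tau)}.$$
By Markov's inequality and $\ln n=o(\tau)$, oracle outputs have length at most $me^{-\Omega(\tau)}$ with high probability. Item 3 of Lemma A.1 shows that their error is $o(1)$. ∎

### C.4 Proof of Proposition 4.5

Item 4 of Lemma A.1 implies $|R_S(F)-R(F)|\le\gamma(L(F)+2)$ for all DFCNs. Comparing a minimiser with a shortest DFCN for $f$ gives
$$R(F)\le R_S(F)+\gamma L(F)+2\gamma\le R_S(f)+\gamma K(f)+2\gamma\le\eta+2\gamma(K(f)+2).$$
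Finally, $R(F)-\eta=(1-2\eta)\operatorname{err}(F)$. ∎

## Appendix D. Proof of Theorem 4.6

Arrange the $n=2t^2$ variables into $t$ blocks of $t$ pairs, and let
$$f=\bigwedge_{i=1}^t\ \bigvee_{j=1}^t(x_{ij}\wedge y_{ij}).$$
This function has a DNF with $s=t^t$ clauses. Put $\rho=(\ln t)^{-2}$, and define two distributions.

- Under $\mu_0$, one uniformly chosen pair in each block is $11$. All other pairs are independent and uniform on $\{01,10\}$.
- Under $\mu_1$, the pairs are independent. Each is $11$ with probability $\rho$, and is otherwise uniform on $\{01,10\}$.

Draw $M$ independent points from $\mu_1$. There are at most $3^n$ clauses, and $3^ne^{-2n}<1$. We can therefore fix an outcome that meets every clause of $\mu_1$-measure above $2n/M$. Let $E$ consist of the drawn points that satisfy $f$.

Consider a DNF for $f\setminus E$, and let $T$ be one of its clauses with $\mu_0(T)>0$. Since $T$ implies the monotone function $f$, it fixes a pair to $11$ in every block. Since $\mu_0(T)>0$, it fixes exactly one such pair per block. Every other pair on which $T$ has a literal allows exactly one of $01$ and $10$. If there are $u$ such pairs, then
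$$\mu_0(T)=\frac{2^{-u}}s,\qquad \mu_1(T)\ge\rho^t\Bigl(\frac{1-\rho}2\Bigr)^u.$$

The clause $T$ contains no drawn point, so $\mu_1(T)\le2n/M$. For large $t$,
$$\frac{2n}{M\rho^t}<1,\qquad \frac1{1-\log_2(1-\rho)}\ge1-2\rho.$$
It follows that
$$\mu_0(T)\le\frac1s\Bigl(\frac{2n}{M\rho^t}\Bigr)^{1-2\rho}.$$

On the other hand, $\mu_0(f)=1$ and $\mu_0(E)\le M2^{-t(t-1)}\le1/2$. The clauses cover $\mu_0$-measure at least $1/2$, so their number is at least
$$\frac s2\Bigl(\frac{M\rho^t}{2n}\Bigr)^{1-2\rho}\ge Ms\cdot\frac{M^{-2\rho}\rho^t}{4n}.$$
We have $\ln s=t\ln t$, while $\ln(M^{2\rho})=O(t)$ and $\ln(\rho^{-t})=2t\ln\ln t$. The last fraction is therefore $s^{-o(1)}$. ∎
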